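# A quasi-Newton method of nearly optimal order and a speed limit for superlinear convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a shift of one in the rank, the best order of convergence that a first-order method can have. We consider objectives with Lipschitz gradient and Hessian that satisfy the Polyak–Łojasiewicz inequality and whose Hessian has rank at most $k$ at the minimizers. Strongly convex objectives in $N$ variables correspond to $k=N$. Let $t_k>1$ solve $t^{k+1}=t^k+1$. We give a rank-one quasi-Newton method that uses one gradient per iteration, is not told $k$, and converges locally with R-order at least $t_k$ in every ambient dimension. Conversely, no method that queries values and gradients has worst-case order above $t_{k-1}$, even with randomization and unlimited memory. For well-conditioned, normalized objectives, accuracy $\varepsilon$ therefore costs
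$$(1+o_{k\to\infty}(1))\,\frac{k}{\log k}\,\log\log\frac1\varepsilon\ \pm\ O(k)$$
gradients, and the same formula holds for entire objectives. When $k=N$, reading Hessian entries or sketches can reduce the leading term in the number of scalars read by at most a constant factor. For systems of $N$ equations with a Lipschitz Jacobian close to the identity, the optimal order is exactly $t_N$. All results are in exact arithmetic.

## 1. Introduction

Let $f:\mathbb R^N\to\mathbb R$ be a smooth, possibly nonconvex, function to be minimized. Quasi-Newton methods iterate
$$\theta_{n+1}\leftarrow\theta_n-M_n\nabla f(\theta_n),\tag{1}$$
where $M_n$ estimates the inverse Hessian. Near a minimizer, their speed is measured by the *R-order*
$$\liminf_{n\to\infty}\ \big(\log (1/\|\nabla f(\theta_n)\|)\big)^{1/n},$$
the factor by which one iteration multiplies the number of correct digits. Gradient descent reads $N$ numbers per iteration and has order $1$. Newton's method reads on the order of $N^2$ numbers and has order $2$ at a nondegenerate minimum.

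Duan and Lyu [8] ask whether one method can have both the low cost and the fast convergence. Their method RLQN reads a gradient, the Hessian diagonal and $k$ Hessian columns per iteration. They prove order $3/2$ at a Polyak–Łojasiewicz (PL) minimum, provided the Hessian is positive semidefinite of rank at most $k$ on a whole neighborhood. This leaves a basic question. *For a given amount of information per iteration and a given rank, what is the best order of any method?*

At full rank, the question goes back at least to Brent's work on the efficiency of iterations in several variables [4, 5]. In one variable, optimal orders for root-finding with unlimited memory were found by Brent, Winograd and Wolfe [6]. We give nearly matching upper and lower bounds for every dimension and rank.

**Weighted secant method.** Write $g_j=\nabla f(\theta_j)$, $s_j=\theta_{j+1}-\theta_j$ and $y_j=g_{j+1}-g_j$. The Hessian at the limit point maps $s_j$ to $y_j$ up to an error of order $\|g_j\|^2$. Our method keeps every secant equation and weights it by this accuracy:
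$$M_n=\arg\min_M\ \|M-L^{-1}I\|_F^2+\sum_{j<n}\frac{\|My_j-s_j\|^2}{\nu_j^2},\qquad \nu_j=\omega\,(j+1)^2\|g_j\|^2 .\tag{2}$$
Here $L$ is the smoothness constant and $\omega$ is a scale parameter. The minimizer changes by a rank-one update at each step (Sec. 2).

**Notation.** Logarithms are natural, and $C$ denotes absolute constants that may change from line to line. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|x\|_\Sigma^2=x^T\Sigma x$. The numbers $t_k$ (for $k\ge0$) and $\tau_k$ (for $k\geq1$) are the roots larger than one of
$$t^{k+1}=t^k+1,\qquad \tau^{k}=\tau^{k-1}+2 .$$
Thus $t_0=2$, $t_1\approx1.618$ and $t_2\approx1.466$. Both $t_k$ and $\tau_k$ equal $1+(1+o(1))(\log k)/k$ (Lem. 7).

**Related works and Contribution.** Table 1 compares local guarantees for objectives with Lipschitz Hessian.

| Method | Setting | Order per $N$ numbers read |
|---|---|---|
| BFGS, greedy BFGS [19, 20] | nondegenerate minimum | superlinear; these bounds give no order above $1$ |
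| Broyden [9] | nondegenerate minimum | $\ge 2^{1/(2N)}$ |
| Reused difference Jacobians [5, 21] | nondegenerate minimum | $\ge 1+(1+o(1))\frac{\log N}{N}$ |
| Sequential secant [16, 24] | nondegenerate; steps *assumed* uniformly independent | $\ge t_N$ |
| RLQN [8] | PL; Hessian semidefinite of rank $\le k$ on a neighborhood | $\ge(3/2)^{1/(k+2)}$ |
| **Algorithm 1** | PL; rank $\le k$ at minimizers | $\ge t_k$ |
| **Any first-order method** | same, worst case | $\le t_{k-1}$ |
| **Any first-order method** | same, worst entire $f$ | $\le\tau_k$ |
| **Any method, with Hessian access** | $k=N$, worst entire $f$ | $\le 1+O\big(\frac{\log N}{N}\big)$ |

*Table 1: Local orders of convergence. In the first-order rows, the function value is supplied free with each gradient.*

At nondegenerate minima, the leading term $(\log N)/N$ of the attainable order is classical [5, 21]. The number $t_N$ is also classical, as the order of the secant method when its steps stay in general position. The stabilized secant methods [10, 17] enforce such a condition with additional evaluations. A recent preprint [26] obtains doubly exponential convergence for BFGS with specially chosen curvature pairs.

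Less was known about limits. The multivariate optimality results we know of concern stationary iterations with bounded memory [12, 25]. The $\log\log(1/\varepsilon)$ lower bounds for second-order methods [1, 14] have no dimension factor. Dimension-dependent lower bounds for quadratics [3, 7] do not bound the order, because $N+1$ gradients determine a quadratic.

Under the assumptions of Sec. 3, we prove the following.

- *Local order $t_k$ with one gradient per iteration*, with no assumption on the position of the steps and no dependence on $N$ (Thm. 1).
- *No randomized first-order method has worst-case order above $t_{k-1}$*, or above $\tau_k$ on entire functions (Thm. 2). This fixes the coefficient of $\log\log(1/\varepsilon)$ in the gradient complexity within a factor $1+1/k$ (Cor. 3).
- *Scalar measurements of the value, gradient and Hessian*: order $\frac{k^2}{\log k}\log\log\frac1\varepsilon$ of them are necessary, up to an additive $O(k^2)$ (Thm. 4).
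- *The exact optimal order $t_N$* for equations with a Lipschitz Jacobian close to the identity (Thm. 5).

To our knowledge, these are the first bounds showing that the best possible order tends to one as the dimension grows, for methods with arbitrary query points and memory.

Several ingredients are borrowed. Least-squares and filtering versions of secant updates appear in [2, 11, 22], and the determinant potential comes from recursive least squares [13]. Perturbing by polynomials that vanish at earlier queries is the one-variable idea of [6]. Gaussian priors are a standard tool for lower bounds [23] and were used for one-variable root-finding in [15].

## 2. Statement of the algorithm

Algorithm 1 computes (2) recursively. Appendix A gives its closed form and an implementation whose cost is linear in $N$.

> **Algorithm 1** Weighted secant method
>
> **Input:** $\theta_0$. **Parameters:** $L$ (Lipschitz constant of the gradient); $\omega>0$ (scale).
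>
> Set $M_0\leftarrow L^{-1}I$, $\ \Sigma_0\leftarrow I$, $\ g_0\leftarrow\nabla f(\theta_0)$.
>
> **for** $n=0,1,\dots$, while $g_n\ne0$, **do**
> 1. $s_n\leftarrow-M_ng_n$, $\ \theta_{n+1}\leftarrow\theta_n+s_n$
> 2. $g_{n+1}\leftarrow\nabla f(\theta_{n+1})$, $\ y_n\leftarrow g_{n+1}-g_n$ (▷ *the only query*)
> 3. $\nu_n\leftarrow\omega(n+1)^2\|g_n\|^2$, $\ v_n\leftarrow\Sigma_ny_n/(\nu_n^2+y_n^T\Sigma_ny_n)$
> 4. $M_{n+1}\leftarrow M_n+(s_n-M_ny_n)v_n^T$, $\ \Sigma_{n+1}\leftarrow\Sigma_n-v_ny_n^T\Sigma_n$

## 3. Main results

We use two assumptions on an open convex set $U\subseteq\mathbb R^N$. They are discussed in Appendix B.

**A1 (Smoothness)** *On $U$, the function $f$ is $C^2$, $\|\nabla^2f\|\le L$, and $\nabla^2f$ is $L_H$-Lipschitz.*

**A2 (PL minima of rank at most $k$)** *The value $f_*=\inf_Uf$ is finite, and $2\mu(f-f_*)\le\|\nabla f\|^2$ on $U$ for some $0<\mu\le L$. Moreover, $\operatorname{rank}\nabla^2f(z)\le k$ at every $z\in U$ with $f(z)=f_*$, where $1\le k\le N$.*

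Put $\kappa=L/\mu$.

**Theorem 1 (Local order $t_k$)** *Suppose A1 and A2 hold and $\omega\ge128\kappa^5L_H/\mu^2$. Suppose that $\omega\|g_0\|\le1$ and that $U$ contains the closed ball of radius $4\kappa\|g_0\|/\mu$ about $\theta_0$. Then the iterates of Algorithm 1 satisfy $\|g_{n+1}\|\le(1-\frac1{2\kappa})\|g_n\|$. Moreover, there is $n_1\le3k+C\kappa\log(2\kappa)$ such that*
$$\omega\|g_n\|\le\exp\big(-t_k^{\,n-n_1}\big)\qquad\text{for all }n\ge n_1 .$$

One iteration of RLQN reads about as many numbers as $k+2$ iterations of Algorithm 1. Over that many iterations, Algorithm 1 has order at least $t_k^{k+2}\sim k/\log k$, compared with the order $3/2$ proved in [8].

We turn to lower bounds. A *first-order query* at $\theta$ returns $(f(\theta),\nabla f(\theta))$. A *method* chooses each query as a measurable function of the earlier answers and a random seed. Its output counts as a query.

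Let $\mathcal F_{N,k}$ be the class of functions satisfying A1 and A2 with
$$U=\mathbb R^N,\qquad L=2,\qquad \mu=\tfrac12,\qquad L_H=1,\qquad f(0)-f_*\le1 .$$
The hard functions below are strongly convex functions of the first $k$ coordinates.

**Theorem 2 (Speed limit for first-order methods)** *Fix a method that makes first-order queries at $\theta_1,\theta_2,\dots$*

**(i)** *There is $f\in\mathcal F_{N,k}$ such that, with probability at least $0.9$,*
$$\|\nabla f(\theta_n)\|\ge\exp\big(-Ck^2\,t_{k-1}^{\,n}\big)\qquad\text{for all }n\ge1 .$$

**(ii)** *There is an entire $f\in\mathcal F_{N,k}$ such that, with probability at least $0.9$,*
$$\|\nabla f(\theta_n)\|\ge\exp\big(-Ck^3\,\tau_k^{\,n}\big)\qquad\text{for all }n\ge1 .$$

In each part a single function works for all $n$, so the theorem bounds the asymptotic order as well as the error after a given number of queries.

Let $T(\varepsilon)$ be the least number of first-order queries with which some method reaches $\|\nabla f\|\le\varepsilon$, with probability at least $1/2$, for every $f\in\mathcal F_{N,k}$.

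**Corollary 3 (Gradient complexity at high accuracy)** *For all $1\le k\le N$ and $0<\varepsilon\le1/e$,*
$$\frac{\log\log(1/\varepsilon)}{\log t_{k-1}}-Ck\ \le\ T(\varepsilon)\ \le\ \frac{\log\log(1/\varepsilon)}{\log t_k}+Ck .$$
*The two leading coefficients are within a factor $1+1/k$ of each other. Both equal $k/(\log k-\log\log k+o(1))$ as $k\to\infty$. On the subclass of entire functions, the bounds hold with $\tau_k$ in place of $t_{k-1}$.*

Methods such as RLQN also read part of the Hessian. To cover them, let a *scalar query* consist of a point $\theta$ and coefficients $(a,b,B)$ chosen by the method. It returns the single number
$$a f(\theta)+\langle b,\nabla f(\theta)\rangle+\langle B,\nabla^2f(\theta)\rangle .$$
A gradient, a Hessian column, the Hessian diagonal and a Hessian–vector product each cost $N$ scalar queries.

**Theorem 4 (Speed limit with Hessian access)** *Let $4\le k\le N$, and fix a method that makes scalar queries at $\theta_1,\theta_2,\dots$ There is an entire $f\in\mathcal F_{N,k}$ such that, with probability at least $0.9$,*
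$$\|\nabla f(\theta_n)\|\ge\exp\big(-k^{C(1+n/k^2)}\big)\qquad\text{for all }n\ge1 .$$

Take $k=N$. A method that reads $mN$ numbers per iteration, at least one of them at its iterate, then has worst-case order at most $N^{Cm/N}$. An order bounded away from one thus requires $\Omega(N^2/\log N)$ numbers per iteration. In this sense, first-order cost and Newton-like order are incompatible at full rank. Per number read, Algorithm 1 is then optimal up to a constant factor as $\varepsilon\to0$, although it never queries the Hessian.

We do not determine the exact optimal order for minimization inside $[t_k,t_{k-1}]$. Our lower bound loses one dimension because its perturbations must be gradients. For equations there is no such loss.

**Theorem 5 (Exact order for equations)** *Consider the $C^1$ maps $F:\mathbb R^N\to\mathbb R^N$ with $1$-Lipschitz Jacobian, $\|F'-I\|\le1/4$ everywhere, and $\|F(0)\|\le1$. For $0<\varepsilon\le1/e$, the least number of evaluations of $F$ that gives $\|F\|\le\varepsilon$ with probability at least $1/2$ on every such map is*
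$$\frac{\log\log(1/\varepsilon)}{\log t_N}\pm O(N).$$

# Supplementary Material

## Appendix A. Details on the algorithm

The Sherman–Morrison formula gives $\Sigma_{n+1}^{-1}=\Sigma_n^{-1}+\nu_n^{-2}y_ny_n^T$ and $v_n=\nu_n^{-2}\Sigma_{n+1}y_n$. It follows that $M_{n+1}\Sigma_{n+1}^{-1}=M_n\Sigma_n^{-1}+\nu_n^{-2}s_ny_n^T$. Hence
$$\Sigma_n^{-1}=I+\sum_{j<n}\frac{y_jy_j^T}{\nu_j^2},\qquad M_n=\Big(L^{-1}I+\sum_{j<n}\frac{s_jy_j^T}{\nu_j^2}\Big)\Sigma_n ,\tag{3}$$
which are the normal equations of (2). In particular,
$$0\prec\Sigma_n\preceq I,\qquad \|y_j\|_{\Sigma_n}\le\nu_j\ \ (j<n),\qquad \|v_n\|\le\frac{\|y_n\|_{\Sigma_n}}{\nu_n^2+\|y_n\|_{\Sigma_n}^2}\le\frac1{2\nu_n}.\tag{4}$$
Since $s_n-M_ny_n=-M_ng_{n+1}$, we also have the product form
$$M_n=L^{-1}T_0T_1\cdots T_{n-1},\qquad T_j=I-g_{j+1}v_j^T .\tag{5}$$

Both $M_n$ and $\Sigma_n$ can be applied from the stored vectors $g_j,v_j$ and one scalar per step. Iteration $n\ge1$ therefore takes $O(nN)$ time and memory, besides the gradient.

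## Appendix B. Discussion on assumptions

**(A1)** This is the usual setting for local analysis of Newton-type methods. Theorem 2(ii) shows that further smoothness does not change the leading term $(\log k)/k$.

**(A2)** The rank is restricted only at minimizers. At nearby points the Hessian may be indefinite and of full rank, which [8] excludes. For example, A1 and A2 hold locally for $f=\frac12\|r\|^2$ near any zero of a smooth $r:\mathbb R^N\to\mathbb R^k$ at which the Jacobian is surjective. We have not optimized the dependence on $\kappa$ in Theorem 1.

**(Oracles)** Theorem 2 concerns values and gradients only. When $N$ is much larger than $k$, Theorem 4 leaves room for methods that read $N$ Hessian entries per iteration to be faster than Algorithm 1.

## Appendix C. Preliminary lemmas

The first lemma is standard; see [18].

**Lemma 6** *Suppose A1 and A2 hold. If $U$ contains the closed ball of radius $\|\nabla f(\theta)\|/\mu$ about $\theta$, then this ball contains a point $z$ with $f(z)=f_*$. The nonzero eigenvalues of $\nabla^2f(z)$ lie in $[\mu,L]$.*

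**Proof** Along the gradient flow from $\theta$, and while $f>f_*$, the PL inequality gives
$$-\tfrac{d}{dt}\sqrt{f-f_*}\ge\sqrt{\mu/2}\,\|\nabla f\|.$$
The flow thus has length at most $\sqrt{2(f(\theta)-f_*)/\mu}\le\|\nabla f(\theta)\|/\mu$. It converges to a stationary point $z$ in the ball, and $f(z)=f_*$ by PL. Expanding the PL inequality at $z$ along an eigenvector with eigenvalue $\lambda\ge0$ gives $\mu\lambda\le\lambda^2$. ∎

**Lemma 7** **(i)** *Let $a_n=0$ for $n\le0$. Suppose $a_n\le b_n+\sum_{i\ge1}w_ia_{n-i}$ for $n\ge1$, where $b_n,w_i\ge0$ and $\sum_iw_it^{-i}\le1$ for some $t>1$. Then $a_n\le t^n\sum_{j=1}^nb_jt^{-j}$.*

**(ii)** *We have $\log t_k<\log t_{k-1}\le(1+1/k)\log t_k$. As $k\to\infty$,*
$$k\log t_k=\log k-\log\log k+o(1),\qquad k\log\tau_k=\log k-\log\log k+\log2+o(1).$$

**Proof** For (i), divide the recurrence by $t^n$ and use induction.

For (ii), the identity $t_k^k(t_k-1)=1$ shows that $t_k$ decreases in $k$. Hence $t_k^{k+1}=t_k/(t_k-1)$ increases, which gives the inequalities. If $t^m=t^{m-1}+b$ with $b\in\{1,2\}$, then $x=m\log t$ solves $e^x(1-e^{-x/m})=b$. Since $t\to1$ as $m\to\infty$, we get $xe^x=(1+o(1))bm$. The expansions follow. ∎

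We will use (i) together with the bound $\sum_{j\geq1}j^pt^{-j}\le Ck^{p+1}$, valid when $p\in\{0,1,2\}$ and $\log t\ge1/(4k)$.

## Appendix D. Proof of local convergence with order $t_k$

Throughout this appendix the hypotheses of Theorem 1 hold, and we consider indices before any termination. Put
$$G_n=\|g_n\|,\qquad \beta=\frac{8\kappa^2L_H}{\mu^2},\qquad \delta=\frac\beta\omega\le\frac1{16\kappa^3}.$$
We first show that the matrices $M_n$ stay well conditioned, including along the flat directions.

**Lemma 8** *For every $n\ge0$ the following hold.*

**(a)** $\|M_n\|\le2/\mu$ *and* $\|M_n^{-1}\|\le2\kappa L$.

**(b)** $G_{n+1}\le(1-\frac3{4\kappa})\|g_n\|_{\Sigma_n}+2\beta G_n^2\le(1-\frac1{2\kappa})G_n$.

**(c)** *Some orthogonal projection $P$ of rank at most $k$ satisfies $\|(I-P)y_j\|\le2\beta G_j^2$ for all $j<n$.*

**Proof** Assume (a) and (b) for all indices below $n$. Then $\|s_j\|\le2G_j/\mu$ for $j<n$, and
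$$\sum_{i=j}^n2G_i/\mu\le4\kappa G_j/\mu\qquad(j\le n).$$
So $U$ contains the closed ball of radius $2G_n/\mu$ about $\theta_n$. Lemma 6 gives a minimizer $z$ with $\|\theta_n-z\|\le G_n/\mu$. Consequently $\|\theta_j-z\|\le4\kappa G_j/\mu$ for all $j\le n$.

Let $H=\nabla^2f(z)$, let $P$ project onto its range, and let $Q=I-P$. Taylor's theorem gives
$$\|g_j-H(\theta_j-z)\|\le\beta G_j^2\qquad(j\le n).\tag{6}$$
Thus $\|Qg_j\|\le\beta G_j^2$ for $j\le n$, and $\|y_j-Hs_j\|\le2\beta G_j^2$ for $j<n$. This proves (c).

*The range of $H$.* By (3),
$$(HM_n-P)\Sigma_n^{-1/2}=\Big(L^{-1}H-P+\sum_{j<n}\frac{P(Hs_j-y_j)y_j^T}{\nu_j^2}\Big)\Sigma_n^{1/2}.$$
Using (4) and $\|L^{-1}H-P\|\le1-1/\kappa$, we obtain
$$\|(HM_n-P)\Sigma_n^{-1/2}\|\le1-\frac1\kappa+\sum_{j<n}\frac{2\delta}{(j+1)^2}\le1-\frac3{4\kappa}.\tag{7}$$
The same bound holds for $\|HM_n-P\|$, because $\Sigma_n\preceq I$.

*The kernel of $H$.* Let $\tilde H=H+LQ$ and $x=\|\tilde HM_n-I\|$. We have $\|\tilde H\|\le L$ and $\|\tilde H^{-1}\|\le1/\mu$, so $\|M_n\|\le(1+x)/\mu$. Telescoping (5) gives
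$$LQM_n-Q=-\sum_{j<n}Qg_{j+1}v_j^T\,T_{j+1}\cdots T_{n-1}.$$
The trailing product is $I$ if $j=n-1$, and is $M_{j+1}^{-1}M_n$ otherwise. In both cases its norm is at most $2\kappa^2(1+x)$. Also, by (4),
$$\sum_{j<n}\|Qg_{j+1}\|\,\|v_j\|\le\sum_{j<n}\frac{\delta}{2(j+1)^2}\le\delta .$$
Since $\tilde HM_n-I=(HM_n-P)+(LQM_n-Q)$, it follows that
$$x\le1-\frac3{4\kappa}+\frac{1+x}{8\kappa}.$$
This implies $x\le1-\frac1{2\kappa}$. Hence $\|M_n\|\le2/\mu$, and $M_n^{-1}=(\tilde HM_n)^{-1}\tilde H$ has norm at most $2\kappa L$. This proves (a).

*The next gradient.* By (a), $\theta_{n+1}\in U$ and $\|\theta_{n+1}-z\|\le3G_n/\mu$. Therefore $\|g_{n+1}-H(\theta_{n+1}-z)\|\le\beta G_n^2$. Moreover,
$$H(\theta_{n+1}-z)=P\big(H(\theta_n-z)-g_n\big)-(HM_n-P)g_n .$$
Now (6) and (7) give the first inequality in (b). The second follows from $\|g_n\|_{\Sigma_n}\le G_n$ and $2\beta G_n\le2\delta\le1/(8\kappa)$. ∎

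The order comes from a determinant argument. A step that falls well short of quadratic convergence must increase $\det\Sigma_n^{-1}$ by a large factor, and only $k$ directions are available for this increase.

**Proof [of Theorem 1]** The linear rate is Lemma 8(b). Put $e_n=\omega G_n\le1$ and $D_n=\det\Sigma_n^{-1}$. Then
$$D_{n+1}/D_n=1+\|y_n\|_{\Sigma_n}^2/\nu_n^2 .$$
Insert $\|g_n\|_{\Sigma_n}\le\|y_n\|_{\Sigma_n}+G_{n+1}$ and $2\beta G_n^2\le\nu_n$ into Lemma 8(b). This gives $\frac3{4\kappa}G_{n+1}\le\|y_n\|_{\Sigma_n}+\nu_n$, and hence
$$e_{n+1}\le2\kappa(n+1)^2e_n^2\sqrt{D_{n+1}/D_n}.$$
Multiplying these inequalities and using $e_0\le1$, we get
$$e_n\le(2\kappa n^2)^n\sqrt{D_n}\ \prod_{j<n}e_j .\tag{8}$$

Next we bound $D_n$ for $n\ge k$. Let $Y$ have columns $y_j/\nu_j$ for $j<n$. Take $P$ from Lemma 8(c) and put $Q=I-P$. Then
$$D_n=\det(I+Y^TY)\le\det(I+Y^TPY)\,\det(I+Y^TQY).$$
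The last factor is at most $\exp(\|QY\|_F^2)\le2$.

The first factor is the sum of the principal minors of $Y^TPY$, and those of size above $k$ vanish. Column $j$ of $Y$ has norm at most $2/((j+1)^2e_j)$, and the $e_j\le1$ are decreasing. Hadamard's inequality therefore gives
$$D_n\le2\prod_{m\ge1}\Big(1+\frac4{m^4}\Big)\prod_{j=n-k}^{n-1}e_j^{-2}\le16\prod_{j=n-k}^{n-1}e_j^{-2}.$$
With $a_n=-\log e_n$, inequality (8) becomes
$$a_n\ge\sum_{j<n-k}a_j-n\log(8\kappa n^2)\qquad(n\ge k).\tag{9}$$

Choose $n_0=2k+2+\lceil C\kappa\log(2\kappa)\rceil$ with $C$ large enough that, for all $n\ge n_0$,
$$\sum_{j<n-k}\frac j{2\kappa}\ge\frac{n^2}{16\kappa}\ge n\log(8\kappa n^2)+\frac n{2\kappa}+1 .$$
Define $u_n=0$ for $n<n_0$, and $u_n=1+\sum_{j<n-k}u_j$ for $n\ge n_0$. Then $a_n\ge n/(2\kappa)+u_n$ for all $n$. For $n<n_0$ this is the linear rate, and for $n\ge n_0$ it follows from (9) by induction.

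Finally, $u_n=1$ for $n_0\le n\le n_0+k$, and $u_n=u_{n-1}+u_{n-k-1}$ afterwards. Since $t_k^{-1}+t_k^{-k-1}=1$, induction gives $u_n\ge t_k^{\,n-n_0-k}$ for $n\ge n_0$. Take $n_1=n_0+k$. ∎

## Appendix E. Proof of the first-order lower bounds

We take $f(\theta)=h(x)$, where $x\in\mathbb R^k$ consists of the first $k$ coordinates of $\theta$. Each query to $f$ is answered by one query of the same kind to $h$. We write $x_n$ for the projected query points.

We will draw $h$ at random and show that each deterministic method obeys the claimed bound, with $f\in\mathcal F_{N,k}$, with probability at least $0.94$. For a randomized method, Fubini's theorem then gives one fixed $f\in\mathcal F_{N,k}$ that works with probability at least $0.9$ over the seed.

**Two random objectives.** Let $\|\psi\|_{C^3}=\sup_x\max_{0\le p\le3}\|\nabla^p\psi(x)\|$. Set
$$h(x)=\tfrac12\|x\|^2+\sum_i\xi_i\phi_i(x),$$
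where the $\xi_i$ are independent standard Gaussians and $(\phi_i)$ is one of the following families.

*Bump model.* Fix a smooth radial cutoff $\chi$ that equals $1$ for $\|u\|\le1/2$ and $0$ for $\|u\|\ge1$. For $j\ge1$, put $r_j=2^{-j}$ and $\rho_j=C_1^{-k}j^{-2}$, where $C_1$ is a large absolute constant. Let $\mathcal P_j$ be a maximal $r_j/4$-separated subset of the unit ball. The functions are
$$\rho_jr_j^3\,\chi(u)\,u^\alpha,\qquad u=(x-p)/r_j,\quad j\geq1,\quad p\in\mathcal P_j,\quad|\alpha|\le2 .$$

*Entire model.* For every multi-index $\alpha$, with $d=|\alpha|$, take the function
$$\tfrac1{400}\,e^{-(d+2)^2}k^{-d}\,e^{-\|x\|^2}x^\alpha .$$

A *perturbation* is a sum $\psi=\sum_ic_i\phi_i$ with a specified coefficient vector $c\in\ell^2$. We write $\|\psi\|_2=\|c\|_{\ell^2}$.

**Lemma 9** *In both models the random series converges in $C^3$ almost surely, and $\mathbb E\|\sum_i\xi_i\phi_i\|_{C^3}\le1/400$. Also $\|\sum_ic_i\phi_i\|_{C^3}\le1/400$ whenever $\sup_i|c_i|\le1$.*

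*In the entire model, $h$ is almost surely entire. Moreover, let $\|z\|\le1/4$, and let $\lambda_1,\dots,\lambda_d$ be affine functions with $|\lambda_i(z)|\le b_i$ and $\|\nabla\lambda_i\|\le b_i$. Then*
$$\Big\|e^{\|z\|^2-\|x\|^2}\prod_{i=1}^d\lambda_i\Big\|_2\le\Lambda_d\prod_{i=1}^db_i,\qquad\Lambda_d:=500\,e^{(d+2)^2}(3k^2)^d .\tag{10}$$

**Proof** In the bump model, each function of level $j$ has $C^3$ norm at most $C\rho_j$. At most $3k^29^k$ of their supports contain a given point. The level has at most $3k^2(9\cdot2^j)^k$ functions, so the expected maximum of its $|\xi_i|$ is at most $C\sqrt{kj}$. Summing over $j$ proves the claims when $C_1$ is large.

In the entire model, apply Cauchy's estimate on the disc $\{x+\zeta v:|\zeta|\le1\}$, for a real unit vector $v$. Since the norm of a symmetric tensor is attained on the diagonal, this gives
$$\|e^{-\|x\|^2}x^\alpha\|_{C^3}\le6\sup_{r\ge0}e^{1+2r-r^2}(1+r)^d\le17e^{(d+2)^2/4}.$$
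There are at most $k^d$ monomials of degree $d$, and $17\sum_{d\ge0}e^{-3(d+2)^2/4}<1$. This proves the $C^3$ bounds. The weights also make the power series converge absolutely on all of $\mathbb C^k$ almost surely.

For (10), the coefficients of $\lambda_i$ have $\ell^1$ norm at most $3kb_i$. This norm is submultiplicative and dominates the $\ell^2$ norm. Dividing by the smallest weight of degree at most $d$ gives the bound. ∎

Let $\mathcal G$ be the event $\|h-\frac12\|x\|^2\|_{C^3}\le1/4$. It has probability at least $0.99$. On $\mathcal G$, we have $f\in\mathcal F_{N,k}$, the minimizer $x_*$ of $h$ satisfies $\|x_*\|\le1/4$, and $\|\nabla h(x)\|\ge\frac34\|x-x_*\|$. It is therefore enough to bound $\|x_n-x_*\|$ from below.

Apart from a known term, each number returned by the oracle is a linear functional of $\xi$ with $\ell^1$ coefficients. Fix the answers up to some time. Let $\mathcal N\subset\ell^2$ be the space of perturbations on which all these functionals vanish. Conditionally on the answers, $\xi$ is Gaussian with covariance equal to the projection onto $\mathcal N$. This holds for adaptive queries too, by conditioning on one answer at a time [23].

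The next lemma says that the minimizer is unlikely to lie near a given affine subspace if an unobserved perturbation can push it away.

**Lemma 10** *Fix the answers up to some time, a proper affine subspace $A\subset\mathbb R^k$, and $\eta,\gamma>0$. Call $x$ **$\eta$-movable** if there are $\psi\in\mathcal N$ with $\|\psi\|_2\le1$ and a unit vector $w\perp A$ such that $\|\nabla\psi(x)-\eta w\|\le\eta/20$. Then, conditionally on the answers,*
$$\mathbb P\big(\mathcal G,\ x_*\text{ is $\eta$-movable},\ \operatorname{dist}(x_*,A)\le\gamma\big)\le K\gamma/\eta,\qquad K:=17\cdot13^k .$$

**Proof** We may assume $5\gamma\le\eta$. Choose a maximal $\eta$-separated set $\{p_i\}$ of movable points in the unit ball, with witnesses $\psi_i,w_i$. By Lemma 9, $\|\nabla\psi_i-\eta w_i\|\le\eta/10$ within distance $\eta$ of $p_i$. Define
$$\mathcal B_i=\mathcal G\cap\{\|x_*-p_i\|\le\eta,\ \operatorname{dist}(x_*,A)\le\gamma\},$$
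$$\mathcal B_i^+=\{\|h-\tfrac12\|x\|^2\|_{C^3}\le\tfrac12,\ \|x_*-p_i\|\le6\eta\}.$$
The $\mathcal B_i$ cover the event in the lemma. By a volume comparison, each $h$ lies in at most $13^k$ of the $\mathcal B_i^+$. So it suffices to prove $\mathbb P(\mathcal B_i)\le17(\gamma/\eta)\,\mathbb P(\mathcal B_i^+)$.

Take $h\in\mathcal B_i$ with minimizer $z$. Consider $h'=h+\zeta\psi_i$, where either $|\zeta|\le2$ or $h'\in\mathcal B_i$. In both cases $\|h'-\frac12\|x\|^2\|_{C^3}\le\frac12$. Since $\nabla h'(z)=\zeta\nabla\psi_i(z)$, the minimizer $z'$ of $h'$ satisfies
$$z-z'=\zeta\,\bar H^{-1}\nabla\psi_i(z),$$
where $\bar H$ is the average of $\nabla^2h'$ over the segment from $z'$ to $z$. From $\|\bar H-I\|\le\frac12$ we get $\|\bar H^{-1}-\frac43I\|\le\frac23$. Hence
$$\|z-z'\|\le2.2\,|\zeta|\eta,\qquad|\langle w_i,z-z'\rangle|\ge\big(\tfrac23-\tfrac15\big)|\zeta|\eta .$$
The first bound shows that $h'\in\mathcal B_i^+$ whenever $|\zeta|\le2$. If $h'\in\mathcal B_i$, then $|\langle w_i,z-z'\rangle|\le2\gamma$, so the second bound forces $|\zeta|\le5\gamma/\eta\le1$.

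Now condition further on the component of $\xi$ orthogonal to $\psi_i$. This restricts $h$ to a line in direction $\psi_i$, on which the parameter is Gaussian with variance $\|\psi_i\|_2^{-2}\ge1$. If the line meets $\mathcal B_i$, the intersection lies in an interval of radius $5\gamma/\eta$. The concentric interval of radius $2$ lies in $\mathcal B_i^+$.

The density of such a Gaussian at any point is at most $\sqrt e$ times the mass of the adjacent unit interval in the direction of the mean. On each line, therefore, the probability of $\mathcal B_i$ is at most $10\sqrt e\,\gamma/\eta\le17\gamma/\eta$ times that of $\mathcal B_i^+$. Integrating over the lines finishes the proof. ∎

To prove Theorem 2, we track the distance from $x_*$ to a hyperplane through the most recent queries.

**Proof [of Theorem 2]** Let $A_n$ be a hyperplane containing the points $x_i$ with $n-k<i\le n$, chosen by a fixed measurable rule. It is determined by the first $n-1$ answers. Let $\ell_n$ be the signed distance to $A_n$, with unit gradient $w_n$. Put $\ell_0\equiv1$, and $c_n=1$ for $n\le0$.

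For each model we will define deterministic numbers $0<\eta_n\le c_{n-1}$ and set
$$c_n=\frac{\eta_n}{20\cdot2^nK},\qquad a_n=-\log c_n .$$
Let $\mathcal D_n$ be the event that $\mathcal G$ holds, $|\ell_i(x_*)|\ge c_i$ for all $i<n$, and $|\ell_n(x_*)|<c_n$. On $\mathcal D_n$ we will construct a perturbation $\psi$ such that
$$\psi(x_i)=0,\ \ \nabla\psi(x_i)=0\quad(i<n),\qquad\|\nabla\psi(x_*)-w_n\|\le\tfrac1{20},\qquad\|\psi\|_2\le1/\eta_n .\tag{11}$$

Then $\eta_n\psi$ shows that $x_*$ is $\eta_n$-movable for $A_n$ after $n-1$ queries. Lemma 10 gives $\mathbb P(\mathcal D_n)\le2^{-n}/20$. So with probability at least $0.94$, the event $\mathcal G$ holds and
$$\|x_n-x_*\|\ge|\ell_n(x_*)|\ge e^{-a_n}\qquad\text{for all }n\geq1 .$$
It remains to construct $\psi$ and to bound $a_n$.

**(i)** Use the bump model. Choose the level $j$ for which $r=r_j$ lies in $(c_{n-k}/4,\,c_{n-k}/2]$. Choose $p\in\mathcal P_j$ with $\|p-x_*\|\le r/4$, and set
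$$\psi(x)=\chi\Big(\frac{x-p}r\Big)\,\ell_n(x)\,\frac{\ell_{n-1}(x)}{\ell_{n-1}(x_*)} .$$
For $n-k<i<n$, both affine factors vanish at $x_i$. For $i\le n-k$, we have $\|x_i-x_*\|\ge c_i\ge2r$, so $x_i$ is outside the support of $\psi$. The cutoff equals one near $x_*$, so
$$\|\nabla\psi(x_*)-w_n\|\le c_n/c_{n-1}\le1/20 .$$

In the variable $u=(x-p)/r$, the two affine factors have coefficient $\ell^1$ norms at most $2\sqrt k\,r$ and $6\sqrt k\,r/c_{n-1}$. Here we used $c_n\le r/2$ and $c_{n-1}\le c_{n-k}<4r$. Thus $\|\psi\|_2\le12k/(\rho_jrc_{n-1})$, and (11) holds with
$$\eta_n=\frac{\rho_j\,c_{n-1}\,c_{n-k}}{48k}.$$
Since $j\le2+2a_{n-k}$, we obtain
$$a_n\le a_{n-1}+a_{n-k}+2\log(2+2a_{n-k})+C(k+n).\tag{12}$$
In particular $a_n\le4a_{n-1}+C(k+n)$, so $a_n\le Ck5^n$. The logarithm in (12) can therefore be absorbed into $C(k+n)$. Since $t_{k-1}^{-1}+t_{k-1}^{-k}=1$, Lemma 7(i) gives $a_n\le Ck^2t_{k-1}^n$.

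**(ii)** Use the entire model. Let $I_n$ list, with multiplicity, the positive terms of the two progressions
$$n-k,\ n-2k,\ \dots\qquad\text{and}\qquad n-1,\ n-1-k,\ n-1-2k,\ \dots$$
It has at most $2n-2$ terms. Set
$$\psi(x)=e^{\|x_*\|^2-\|x\|^2}\,\ell_n(x)\prod_{i\in I_n}\frac{\ell_i(x)}{\ell_i(x_*)} .$$
Each earlier query lies on one of $A_n,A_{n-k},\dots$ and on one of $A_{n-1},A_{n-1-k},\dots$ So two factors of $\psi$ vanish there. The product rule gives
$$\|\nabla\psi(x_*)-w_n\|\le2nc_n/c_{n-1}\le1/20 .$$
By (10), condition (11) holds with $\eta_n=\Lambda_{2n}^{-1}\prod_{i\in I_n}c_i$. Hence
$$a_n\le\sum_{i\ge1}a_{n-ik}+\sum_{i\ge0}a_{n-1-ik}+C(n^2+k).$$
At $t=\tau_k$, the weighted sum in Lemma 7(i) equals $(t^{-k}+t^{-1})/(1-t^{-k})=1$. Therefore $a_n\le Ck^3\tau_k^n$. ∎

**Proof [of Corollary 3]** On $\mathcal F_{N,k}$, take $\omega=128\kappa^5L_H/\mu^2$, an absolute constant larger than one. By the PL inequality, gradient descent from $0$ with step $1/L$ reaches $\omega\|\nabla f\|\le1$ within $C$ steps. Starting Algorithm 1 there gives the upper bound, by Theorem 1.

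By Theorem 2(i), success within $n$ queries with probability at least $1/2$ requires $Ck^2t_{k-1}^n\ge\log(1/\varepsilon)$. Lemma 7(ii) gives $\log(Ck^2)/\log t_{k-1}=O(k)$, which proves the lower bound. The same argument with Theorem 2(ii) handles entire functions. The comparison of the coefficients is Lemma 7(ii). ∎

## Appendix F. Proof of the lower bound with Hessian access

We use the entire model and put $q=\lfloor k/4\rfloor\ge1$. Let $\mathcal N_n$ be the space of perturbations annihilated by the first $n$ scalar queries. Let $\sigma_1^{(n)}(x)\ge\dots\ge\sigma_k^{(n)}(x)$ be the singular values of the map
$$\mathcal N_n\to\mathbb R^k,\qquad\psi\mapsto\nabla\psi(x).$$
They measure the remaining uncertainty about the gradient at $x$. We need two simple facts.

**(F1)** $\sigma_i^{(n+1)}(x)\ge\sigma_{i+1}^{(n)}(x)$. This is interlacing, since $\mathcal N_{n+1}$ has codimension at most one in $\mathcal N_n$.

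**(F2)** If $\sigma_q^{(n)}(x)\ge\eta$, then $x$ is $\eta$-movable for every affine subspace $A$ of dimension below $q$. Indeed, the span of the top $q$ left singular vectors contains a unit vector $w\perp A$, and $\eta w$ is the image of a perturbation of norm at most one.

By (F1) alone, $k$ queries might remove all uncertainty at the minimizer. The next lemma shows that the points where many directions of uncertainty have been removed form a thin set.

**Lemma 11** *Fix the first $n$ answers and put $n'=\max\{n-q^2,0\}$. Let $\gamma,d_1,\dots,d_{n'}\in(0,1]$, and set*
$$\eta=\frac{\gamma\prod_{j\le n'}d_j^3}{2(q+1)\Lambda_{3n+2}} .$$
*Let $S$ be the set of points $z$ with $\|z\|\le1/4$, $\|z-x_j\|\ge d_j$ for all $j\le n'$, and $\sigma_{2q}^{(n)}(z)<\eta$. Then $S$ lies within distance $\gamma$ of an affine subspace of dimension below $q$.*

**Proof** Suppose not. Then the supremum of the volumes of $q$-simplices with vertices in $S$ is positive and finite. Choose vertices $z_0,\dots,z_q\in S$ attaining more than half of it.

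Each vertex has distance at least $\gamma/2$ from the affine hull of the others. Otherwise, replacing it by a point of $S$ at distance more than $\gamma$ from that hull would more than double the volume. So there are affine functions $\lambda_i$ with $\lambda_i(z_l)=\mathbf 1_{i=l}$ and $\|\nabla\lambda_i\|\le2/\gamma$.

Let $W_i$ consist of the vectors that are orthogonal to the simplex and lie in the span of the left singular vectors numbered $2q,\dots,k$ at $z_i$. Then
$$\dim W_i\ge(k-2q+1)-q\ge q+1 .$$
For $w_i\in W_i$, define
$$\psi(x)=\sum_{i=0}^qe^{\|z_i\|^2-\|x\|^2}\,\lambda_i(x)\,\langle w_i,x-z_i\rangle\prod_{j\le n'}\Big(1-\frac{\langle x_j-z_i,\,x-z_i\rangle}{\|x_j-z_i\|^2}\Big)^3 .$$
Each factor $\langle w_i,x-z_i\rangle$ vanishes at every vertex, so $\nabla\psi(z_l)=w_l$ for all $l$. The cubic factors make $\psi$, $\nabla\psi$ and $\nabla^2\psi$ vanish at $x_1,\dots,x_{n'}$.

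The remaining queries impose at most $q^2$ linear conditions on $(w_0,\dots,w_q)$, which ranges over a space of dimension at least $(q+1)^2$. Hence some nonzero choice gives $\psi\in\mathcal N_n$. Normalize it so that $\max_i\|w_i\|=\|w_l\|=1$. By (10), $\|\psi\|_2\le1/\eta$. Since $w_l\in W_l$,
$$1=\langle w_l,\nabla\psi(z_l)\rangle\le\sigma_{2q}^{(n)}(z_l)\,\|\psi\|_2<1,$$
a contradiction. ∎

**Proof [of Theorem 4]** For the analysis, divide the queries into consecutive groups of $q$. The method remains fully adaptive within each group. Put $\eta_0=1/\Lambda_1$ and, for $m\ge1$,
$$\gamma_m=\frac{\eta_{m-1}}{20\cdot2^m(q+1)K},\qquad\eta_m=\frac{\gamma_m\prod_{1\le i\le m-q}\gamma_i^{3q}}{2(q+1)\Lambda_{3mq+2}} .$$
Let $\mathcal E_m$ be the event that $\sigma_{2q}^{(mq)}(x_*)\ge\eta_m$ and that every query point of group $m$ has distance at least $\gamma_m$ from $x_*$. For $m=0$ only the first condition applies. It holds on $\mathcal G$, as one sees by applying (10) to $e^{\|x_*\|^2-\|x\|^2}\langle w,x-x_*\rangle$ for all unit vectors $w$.

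Suppose $\mathcal G,\mathcal E_0,\dots,\mathcal E_{m-1}$ hold. By (F1),
$$\sigma_q^{(n)}(x_*)\ge\eta_{m-1}\qquad\text{for }(m-1)q\le n\le mq .$$
By (F2), at each of these times $x_*$ is $\eta_{m-1}$-movable for every affine subspace of dimension below $q$.

If $\mathcal E_m$ fails, then $x_*$ is within $\gamma_m$ of one of $q+1$ such subspaces. The first $q$ are the query points of group $m$, each fixed by the answers preceding it. The last is given by Lemma 11 at time $mq$, with $\gamma=\gamma_m$ and with $d_j=\gamma_i$ for queries $j$ in group $i$. Applying Lemma 10 at the corresponding times bounds the probability of a first failure at $m$ by
$$(q+1)K\gamma_m/\eta_{m-1}=2^{-m}/20 .$$
So $\mathcal G$ and all the $\mathcal E_m$ hold with probability at least $0.94$.

Put $a_m=-\log\gamma_m$ for $m\ge1$, and $a_m=0$ otherwise. The definitions give
$$a_m\le a_{m-1}+3q\sum_{i\ge q+1}a_{m-i}+Ck^2m^2 .$$
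Let $t=(12q^3)^{1/q}$. Then $1-1/t\ge1/(2q)$ and $3q\,t^{-q-1}\le1/(4q^2)$, so
$$\frac1t+\frac{3q\,t^{-q-1}}{1-1/t}\le1 .$$
Lemma 7(i) gives $a_m\le Ck^5t^m$. Query $n$ belongs to group $\lceil n/q\rceil$. Since $t\le C$ and $q\ge k/8$,
$$-\log\|x_n-x_*\|\le Ck^5(12q^3)^{n/q^2}\le k^{C(1+n/k^2)} .\qquad∎$$

## Appendix G. Proof of the exact order for equations

**Proof [of Theorem 5]** Put $k=N$.

*Upper bound.* The map $\theta\mapsto\theta-F(\theta)$ is a $1/4$-contraction, so $F$ has a unique zero $z$. Iterating this map from $0$ reaches $\omega\|F\|\le1$ within $C$ steps, where $\omega$ is as in Corollary 3. From there, run Algorithm 1 with $F$ in place of $\nabla f$, and with $L=2$ and $\mu=1/2$.

In Appendix D take $H=\tilde H=F'(z)$, $P=I$ and $Q=0$. Besides Taylor's bound, that argument uses only
$$\|\theta-z\|\le\|F(\theta)\|/\mu,\qquad\|L^{-1}H-I\|\le1-1/\kappa,\qquad\|H\|\le L,\qquad\|H^{-1}\|\le1/\mu .$$
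All four follow from $\|F'-I\|\le1/4$. The conclusion of Theorem 1 therefore holds and gives the upper bound.

*Lower bound.* Let $F(x)=x+\sum_i\xi_i\phi_i(x)$, where the $\phi_i$ are the vector fields
$$\rho_jr_j^2\,\chi(u)\,u^\alpha\,\mathbf e_l,\qquad u=(x-p)/r_j,\quad p\in\mathcal P_j,\quad|\alpha|\le1,\quad1\le l\le k,$$
and the $\mathbf e_l$ are the coordinate vectors. There are at most $3k^2$ fields per center, as in the bump model. So the bounds of Lemma 9 hold with $C^2$ in place of $C^3$. Let $\mathcal G$ be the event $\|F-\mathrm{id}\|_{C^2}\le1/4$. On $\mathcal G$, the map $F$ is in the stated class; let $x_*$ be its zero.

Lemma 10 holds with $F$ and $\psi$ in place of $\nabla h$ and $\nabla\psi$. The only fact about $\bar H$ used in its proof is that $\|\bar H-I\|\le\frac12$ implies $\|\bar H^{-1}-\frac43I\|\le\frac23$. This needs no symmetry: for $w=\bar Hv$, the inequality $\|w-v\|^2\le\frac14\|v\|^2$ rearranges to $\|v-\frac43w\|^2\le\frac49\|w\|^2$.

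Define $A_n$, $\ell_n$, $c_n$ and $\mathcal D_n$ as in the proof of Theorem 2. On $\mathcal D_n$, choose $r=r_j$ in $(c_{n-k-1}/4,\,c_{n-k-1}/2]$ and $p\in\mathcal P_j$ with $\|p-x_*\|\le r/4$. Set
$$\psi(x)=\chi\Big(\frac{x-p}r\Big)\,\frac{\ell_{n-1}(x)}{\ell_{n-1}(x_*)}\,w_n .$$
The affine factor vanishes at $x_i$ for $n-k\le i<n$, and all older queries are outside the support. Also $\psi(x_*)=w_n$, and the earlier coefficient estimate gives
$$\|\psi\|_2\le\frac{24k}{\rho_j\,c_{n-1}\,c_{n-k-1}} .$$
Take $\eta_n$ to be the reciprocal of this bound. Then (12) holds with $a_{n-k-1}$ in place of $a_{n-k}$. Since $t_k^{-1}+t_k^{-k-1}=1$, Lemma 7(i) gives $a_n\le Ck^2t_k^n$. The lower bound now follows as in Corollary 3. ∎
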